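# An exponential lower bound for stationarity in partitioned optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** The partitioned optimization framework (`POf`) of Audet, Bouchet and Bourdin replaces a problem by a reformulation in $d$ index variables, each evaluation of which solves one subproblem. Its authors ask whether their covering algorithm could give way to a faster one that only seeks a stationary point. We study this question for Lipschitz objectives, Goldstein $(\delta,\varepsilon)$-stationarity, and algorithms that see only subproblem solutions and their values and that return such a solution. Clarke stationarity passes from the reformulation to the original problem when the subproblem solution is continuous. Yet, for each sufficiently small fixed $\varepsilon$, any such algorithm, even randomized, must solve $2^{\Omega(d)}$ subproblems in the worst case. This holds with $2d+1$ variables, strictly convex subproblems and a uniformly continuous solution map. Covering attains $2^{O(d)}$, while a known method applied to the original problem needs $O(d)$ evaluations. For deterministic algorithms and fixed $d\ge2$, the optimal number of subproblems is $\varepsilon^{-(d-1)}$ up to logarithmic factors. The randomized bound hides descent segments in a random set of Nikodym type.

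# 1 Introduction

This work bounds from below the cost of reaching a stationary point through the *partitioned optimization framework* (`POf`) of [1]. In the `POf`, an oracle minimizes the objective over any prescribed partition set, and a *derivative-free optimization* (`DFO`) algorithm chooses the set. We show that these exact minimizations can conceal descent directions that are easy to find in the original problem. Section 1.1 explains the question, Section 1.2 states the results, Section 1.3 compares them with earlier work, and Section 1.4 locates the proofs.

**Notation:** The Euclidean norm is $|\cdot|$, the closed ball of centre $y$ and radius $r$ is $\mathcal B(y,r)$, and $s_+\triangleq\max\{s,0\}$. The unit ball of $\mathbb R^d$ has volume $v_d$, with $2v_{d-1}/d\le v_d\le(2\pi e/d)^{d/2}$. For a Lipschitz function $\varphi$, the Clarke subdifferential $\partial\varphi(y)$ is the convex hull of the limits of gradients at points tending to $y$ [5]. The Goldstein subdifferential $\partial_\delta\varphi(y)$ is the convex hull of the sets $\partial\varphi(y')$, $y'\in\mathcal B(y,\delta)$ [8]. The point $y$ is *$(\delta,\varepsilon)$-stationary* if this compact set contains a vector of norm at most $\varepsilon$, and *Clarke stationary* if it is $(0,0)$-stationary.

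## 1.1 Motivation and motivating example

The convergence theorem of [1] relies on a *covering step* [2], which evaluates a dense set of points near the incumbent solution. Covering a ball has a cost exponential in its dimension. Accordingly, [1, Section 5.2] proposes to use faster algorithms that only ensure necessary optimality conditions, and asks whether such conditions pass from the reformulation to the original problem.

The difficulty is that the oracle may send nearby indices to distant points. For example, let
$$\varphi(x,z)\triangleq\min\{x+|z-3|,\ -x+|z+3|\}.$$
Minimizing over $z$ gives $-|x|$, for which $x=0$ is Clarke stationary. However, the two slopes that cancel come from the distant points $(0,3)$ and $(0,-3)$, and neither is stationary for $\varphi$.

Here any small step escapes the false stationary point. In our instances, the reformulated objective looks like a cone at every index that the algorithm tries. Each of these indices starts a long descent segment, so none of them yields a stationary point. Once the segments pass the apex, they all lie in a set too small to be found.

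## 1.2 Contributions

Consider the problem
$$\underset{(x,z)\in\mathbb R^d\times\mathbb R^m}{\text{minimize}}\quad\varphi(x,z),\tag{$\mathbf P_{\tt ini}$}$$
with the partition sets $\mathbb Y(x)\triangleq\{x\}\times\mathbb R^m$. As in [1], an *oracle function* $\gamma$ maps each $x$ to a global minimizer of $\varphi$ on $\mathbb Y(x)$, and the reformulation is
$$\underset{x\in\mathbb R^d}{\text{minimize}}\quad\Phi(x)\triangleq\varphi(\gamma(x)).\tag{$\mathbf P_{\tt ref}$}$$

**Framework 1** (`POf` algorithms)**.** A *`POf` algorithm* knows $d$, $m$ and three positive numbers $\Delta,\delta,\varepsilon$. It makes successive *calls*. Each call submits an index $x\in\mathbb R^d$ and receives $(\gamma(x),\Phi(x))$. The index may depend on all earlier answers and, if the algorithm is randomized, on a random seed. The algorithm finally returns an index $\hat x$. It *succeeds* if $\gamma(\hat x)$ is $(\delta,\varepsilon)$-stationary for $\varphi$.

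Every `DFO` algorithm applied to Reformulation ($\mathbf P_{\tt ref}$) fits this description. We use two assumptions. The first defines the class of problems, and the second selects a favourable subclass.

**Assumption 1.** The function $\varphi$ is $1$-Lipschitz, and $\Phi(0)-\inf\varphi\le\Delta$.

**Assumption 2.** We have $m=d+1$, the sublevel sets of $\varphi$ are bounded, $\varphi(x,\cdot)$ is strictly convex for every $x$, and $\gamma$ is uniformly continuous.

Together they imply both assumptions of [1, Theorem 1], with a single continuity piece. Our main contribution is the following lower bound.

**Theorem 1.** There exist absolute constants $c,\varepsilon_0>0$ with the following property. Let $d\ge2$, $\delta>0$, $\varepsilon\in\,]0,\varepsilon_0]$ and $\Delta\ge30\varepsilon\delta$. Consider a `POf` algorithm that makes at most $Q$ calls.

a) If it is deterministic and succeeds on every instance satisfying Assumptions 1 and 2, then
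$$Q+2\ \ge\ (10^4\varepsilon)^{-(d-1)}.$$

b) If it is randomized and succeeds with probability at least $\frac12$ on every such instance, then
$$Q+2\ \ge\ \varepsilon^2\left(\frac{c\,\ln(1/\varepsilon)}{\ln\ln(1/\varepsilon)}\right)^{d-1}.$$

Our auxiliary contribution describes what remains possible.

**Theorem 2.** Let $d\ge2$, $\delta>0$, $\varepsilon\in\,]0,1[$ and $\Delta\ge\varepsilon\delta$, and let Assumption 1 hold.

a) Let $x$ be $(\rho,\varepsilon)$-stationary for $\Phi$. If $|\gamma(x')-\gamma(x)|<\delta$ for all $x'$ in a neighbourhood of $\mathcal B(x,\rho)$, then $\gamma(x)$ is $(\delta,\varepsilon)$-stationary for $\varphi$. Likewise, if $x$ is Clarke stationary for $\Phi$ and $\gamma$ is continuous at $x$, then $\gamma(x)$ is Clarke stationary for $\varphi$.

b) A deterministic `POf` algorithm succeeds within $1+4d\left(1+\frac{4\Delta}{\varepsilon\delta}\right)(10/\varepsilon)^{d-1}$ calls.

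c) Another one succeeds within $1+2S\,(1+12\sqrt d\,S/\varepsilon)^{d-1}$ calls, where $S\triangleq d\left\lceil\log_{3/2}\frac{6\sqrt d\,\Delta}{\varepsilon^2\delta}\right\rceil$.

For fixed $\Delta$ and $\delta$, these theorems have three consequences.

- For each sufficiently small $\varepsilon$, the optimal number of calls is $2^{\Theta(d)}$, with or without randomization.
- No algorithm has a bound of the form $F(\varepsilon)\,C^d$, whatever the function $F$ and the constant $C$.
- For each $d\ge2$, the optimal deterministic number of calls is $\varepsilon^{-(d-1)}$, up to a factor $O(\ln^d(1/\varepsilon))$.

## 1.3 Literature review

The convergence results for the algorithm of [1], including those in its 2025 revision, are asymptotic and rely on covering. The number of points needed to cover a ball is discussed in [2, Section 4.3]. That count concerns one algorithmic step, whereas Theorem 1 concerns all `POf` algorithms and a much weaker goal than local optimality.

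When $\varphi$ can be evaluated anywhere, randomized algorithms reach Goldstein stationarity at polynomial cost, with gradients [6, 20] or without them [12]. The lower bounds in that model, such as the recent ones in [19], are accordingly polynomial. Derivative-free methods for *bilevel optimization* [4, 7] establish stationarity for the reduced objective, which is the counterpart of $\Phi$. We know of no earlier lower bound for recovering stationarity of $\varphi$ from an exact subproblem oracle.

The closest result is due to Kornowski and Shamir [11]. They prove that getting *near an approximately Clarke stationary point* of a Lipschitz function requires exponentially many queries. We borrow their idea of a cone whose apex is hard to locate and which hides a descent channel. Their theorem does not imply Theorem 1, since their goal is stronger than Goldstein stationarity. One channel suffices for their purpose. We need a straight descent segment from almost every point near the apex, and must hide all of them at once. Theorem 1.a) is a resisting-oracle argument, a technique used in [10] to rule out dimension-free deterministic algorithms.

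Small sets that contain a segment pointing to each point of a large set go back to Nikodym [13]. Lemma 2 adapts the digit construction of Sawyer [15], presented in [18]. Its use against optimization algorithms, and the realization with convex subproblems in Proposition 1, appear to be new.

Theorem 2 uses known techniques. Part a) is a form of the usual subdifferential estimate for value functions [14, Theorem 10.13]. Part b) is a finite covering step. Part c) adapts to Lipschitz functions the trapping methods of Bubeck and Mikulincer [3] and of Hollender and Zampetakis [9].

## 1.4 Outline of this work

Section 2 proves Theorem 2. Section 3 constructs the hard instances and proves Theorem 1. Section 4 compares the lower bound with settings where the cost is polynomial. Section 5 discusses limitations and open questions.

# 2 Two algorithms and the proof of Theorem 2

Section 2.1 describes what a failure of stationarity implies for $\Phi$. Section 2.2 deduces Theorem 2.

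## 2.1 Descent segments

Under Assumption 1, $\Phi$ is $1$-Lipschitz, as an infimum of $1$-Lipschitz functions.

**Lemma 1.** Let $\delta>0$ and $\varepsilon\ge0$, and suppose that $\gamma(x)$ is not $(\delta,\varepsilon)$-stationary. There exist $\varepsilon'>\varepsilon$ and $v\in\mathbb R^d$, with $\varepsilon'\le|v|\le1$, such that
$$\Phi(x'+tv)\le\Phi(x')-\varepsilon't\qquad\text{whenever}\qquad0\le t\le\delta-|\gamma(x')-\gamma(x)|.$$

**Proof.** Let $\zeta$ be the element of least norm of $\partial_\delta\varphi(\gamma(x))$. Set $\varepsilon'\triangleq|\zeta|$ and $(v,v')\triangleq-\zeta/|\zeta|$. Every element of $\partial_\delta\varphi(\gamma(x))$ has inner product at most $-\varepsilon'$ with $(v,v')$. For the stated $t$, the mean value theorem [5, Theorem 2.3.7] gives
$$\Phi(x'+tv)\le\varphi\big(\gamma(x')+t(v,v')\big)\le\Phi(x')-\varepsilon't.$$
Taking $x'=x$ shows that $|v|\ge\varepsilon'$, since $\Phi$ is $1$-Lipschitz. □

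## 2.2 Proof of Theorem 2

**Transfer of stationarity.** Suppose that $\gamma(x)$ is not $(\delta,\varepsilon)$-stationary. By Lemma 1, $\langle\nabla\Phi(x'),v\rangle\le-\varepsilon'$ at all points of differentiability in a neighbourhood of $\mathcal B(x,\rho)$. Hence all elements of $\partial_\rho\Phi(x)$ have norm at least $\varepsilon'>\varepsilon$, a contradiction. For Clarke stationarity, apply this argument with $\rho=\varepsilon=0$ and every $\delta>0$, and use $\bigcap_{\delta>0}\partial_\delta\varphi=\partial\varphi$. This proves a).

**A covering algorithm.** For each integer $j\ge0$ with $2^{-j}>\varepsilon/2$, take a maximal $(\varepsilon\delta/4)$-separated subset of the sphere of radius $2^{-j}\delta$ centred at $0$. Comparing volumes in a shell bounds its size by
$$2d(1+8\cdot2^{-j}/\varepsilon)^{d-1}\le2d(10\cdot2^{-j}/\varepsilon)^{d-1}.$$
The union $\mathcal D$ of these sets thus has at most $4d(10/\varepsilon)^{d-1}$ elements.

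Start at $x=0$. Evaluate $\Phi$ on $x+\mathcal D$, move to a point that decreases $\Phi$ by more than $\varepsilon\delta/4$, and repeat. Return $x$ when there is no such point. At most $4\Delta/(\varepsilon\delta)$ moves occur.

If $\gamma(x)$ is not $(\delta,\varepsilon)$-stationary, take $v$ from Lemma 1 and $j$ with $2^{-j}\le|v|<2^{1-j}$. The step $t\triangleq2^{-j}\delta/|v|$ lies in $]\delta/2,\delta]$ and decreases $\Phi$ by more than $\varepsilon\delta/2$. Some element of $\mathcal D$ is within $\varepsilon\delta/4$ of $tv$, so the algorithm does not stop at $x$. This proves b).

**A trapping algorithm.** Set $\tau\triangleq\varepsilon/(24S)$ and $\varepsilon^k\triangleq\varepsilon/2+12k\tau$ for $0\le k\le S$, where the superscript is an iteration index. Say that $p$ is *$k$-reachable* from $x$ if $\Phi(p)\le\Phi(x)-\varepsilon^k|p-x|$. This relation is reflexive and transitive. We maintain a box containing a point $x^k$ from which no boundary point is $k$-reachable. Initially $x^0\triangleq0$ and the box is $[-3\Delta/\varepsilon,3\Delta/\varepsilon]^d$, which is valid by Assumption 1.

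The iterations treat the coordinates cyclically, so the side being treated is a longest one. Let $\ell$ be its length, and consider the cross-sections at one third and two thirds of this side. On each, evaluate a grid of at most $(1+\sqrt d/(2\tau))^{d-1}$ points that comes within $\tau\ell$ of every point of the cross-section. Among $x^k$ and the grid points that are $k$-reachable from $x^k$, let $x^{k+1}$ have the lowest value. One cross-section is at distance at least $\ell/6$ from $x^{k+1}$ and has $x^{k+1}$ on its larger side. Discard the third of the box beyond it.

By transitivity, the old boundary is not $k$-reachable from $x^{k+1}$, and hence not $(k+1)$-reachable. By the choice of $x^{k+1}$, no grid point of the new face is $k$-reachable from it. Every point $p$ of this face therefore satisfies
$$\Phi(p)>\Phi(x^{k+1})-\varepsilon^k|p-x^{k+1}|-2\tau\ell\ \ge\ \Phi(x^{k+1})-\varepsilon^{k+1}|p-x^{k+1}|.$$
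So the invariant persists.

After $S$ iterations, the slope $\varepsilon^S$ equals $\varepsilon$ and the box has diameter at most $\varepsilon\delta$. If $\gamma(x^S)$ were not $(\delta,\varepsilon)$-stationary, the segment of Lemma 1 would have length $\delta|v|>\varepsilon\delta$. It would meet the boundary at an $S$-reachable point, which is impossible. This proves c). □

# 3 The hard instances and the proof of Theorem 1

Section 3.1 builds random rays that start from every point and then avoid any prescribed point with high probability. Section 3.2 turns such rays into an instance satisfying Assumptions 1 and 2. Section 3.3 proves Theorem 1.

## 3.1 Lemmas on hidden rays

Throughout this section, $\theta\in\,]0,\frac1{10}]$ and
$$J\triangleq1+\lceil\theta^{-1}\ln(1/\theta)\rceil,\qquad L\triangleq J+\lceil\log_2(1/\theta)\rceil,\qquad\mu\triangleq\frac{\theta\,2^{-J}}2,\qquad\bar\eta\triangleq\frac{\theta^32^{-J}}{160}.$$
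Let $b_i(\xi)$ be the $i$-th binary digit of the fractional part of $\xi\in\mathbb R$, and define
$$\alpha(\xi)\triangleq-\sum_{i=1}^Lb_i(\xi)\,2^{-i}(1-\theta)^{i-1}\in[-1,0],\qquad\mathcal S_t\triangleq\{\xi+t\alpha(\xi):\xi\in\mathbb R\}.$$
Each set $\mathcal S_t$ is invariant under integer translations.

**Lemma 2.** Let $t\in[1,1/\theta]$ and let $\xi$ be uniformly distributed modulo $\mathbb Z^d$. Then
$$\mathbb P\big(\operatorname{dist}(\xi,(\mathcal S_t)^d)\le\mu\sqrt d\big)\le(4e\theta)^d.$$

**Proof.** Let $j\ge1$ be the least integer with $t(1-\theta)^{j-1}\le1$. Then $j\le J$ and $t(1-\theta)^{j-1}\ge1-\theta$. Hence
$$0\le1-t(1-\theta)^{i-1}\le\theta(i-j+1)\qquad\text{for all }i\ge j.$$
For $s\in\mathbb R$ we have, modulo $1$,
$$s+t\alpha(s)=\sum_{i\le L}b_i(s)2^{-i}\big(1-t(1-\theta)^{i-1}\big)+\sum_{i>L}b_i(s)2^{-i}.$$
The sum of the terms with $i<j$ takes at most $2^{j-1}$ values. The sum of the others lies between $0$ and $2\theta\,2^{1-j}+2^{-L}\le3\theta\,2^{1-j}$. Thus $\mathcal S_t$ is covered, modulo $1$, by at most $2^J$ intervals of total length at most $3\theta$. For each coordinate,
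$$\mathbb E\exp\big(-\operatorname{dist}(\xi_i,\mathcal S_t)^2/\mu^2\big)\le3\theta+2^J\sqrt\pi\,\mu\le4\theta.$$
Independence of the coordinates and Markov's inequality give the claim. □

**Lemma 3.** There is an absolute constant $C$ such that, for all $d\ge2$ and all $\theta$ as above, some random map $W:\mathbb R^d\setminus\{0\}\to\mathbb R^d$ has the following properties.

a) For all $p\ne0$, $\big|W(p)+p/|p|\big|\le\frac1{10}$.

b) As $\nu\to0$, the probability that $W$ is not constant on $\mathcal B(x,\nu|x|)$ tends to $0$, uniformly in $x\ne0$.

c) For each $x\ne0$,
$$\mathbb P\big(\exists\,p\ne0,\ \exists\,t\ge|p|:\ |x-p-tW(p)|\le\bar\eta t\big)\le\bar\eta^{-2}(C\theta)^{d-1}.$$

**Proof.** Let $\omega,\omega'$ be uniform on $[0,1[^d$ and $U$ be uniform on $[0,1[$, all independent. Set $\ell\triangleq1/(20\sqrt d)$ and $\mathcal A\triangleq\{p:1\le|p|<2\}$. For $p\in\mathcal A$, obtain $u(p)$ by rounding each coordinate of $-p/|p|$ down to the lattice $\ell(\omega+\mathbb Z^d)$. Define
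$$W_0(p)\triangleq u(p)+\theta\ell\,\alpha\Big(\frac p{\theta\ell}+\omega'\Big),$$
where $\alpha$ acts on each coordinate. Finally set $W(2^{k+U}p)\triangleq W_0(p)$ for all $k\in\mathbb Z$ and $p\in\mathcal A$.

Rounding moves a vector by at most $\frac1{20}$, and $|W_0-u|\le\theta/20$. This proves a).

For b), the ball $\mathcal B(x,\nu|x|)$ meets two of the shells $2^{k+U}\mathcal A$ with probability $O(\nu)$. Otherwise, rescale it to a ball in $\mathcal A$, with centre $y$ and radius at most $2\nu$. On this ball, $u$ is constant unless a coordinate of $-y/(\ell|y|)-\omega$ is within $2\nu/\ell$ of $\mathbb Z$. The digit term is constant unless a coordinate of $y/(\theta\ell)+\omega'$ is within $2\nu/(\theta\ell)$ of $2^{-L}\mathbb Z$. Both events have probability $O(\nu)$, with constants depending only on $d$ and $\theta$.

For c), condition on $U$ and set $y_k\triangleq2^{-k-U}x$. The event in c) implies
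$$|y_k-p-tW_0(p)|\le\bar\eta t\qquad\text{for some }k\in\mathbb Z,\ p\in\mathcal A,\ t\ge1.\tag{1}$$

*Large times.* If $t>1/\theta$ in (1), then $|y_k/t-u(p)|\le2\theta+\theta/20+\bar\eta\le3\theta$. So a point of $\ell(\omega+\mathbb Z^d)$ of norm at most $1.05$ lies within $3\theta$ of the line $\mathbb Rx$. This condition does not involve $k$. The expected number of such lattice points is at most
$$2.1\,v_{d-1}(3\theta)^{d-1}\ell^{-d}\le(C_1\theta)^{d-1},$$
with $C_1$ an absolute constant.

*Bounded times.* For $y\in\mathbb R^d$, let $E(y)$ be the event that $|y-p-tW_0(p)|\le2\bar\eta/\theta$ for some $p\in\mathcal A$ and $t\in[1,1/\theta]$. Rounding $t$ down to the grid $1+\bar\eta\mathbb N$ raises this bound to at most $4\bar\eta/\theta=\theta\ell\mu\sqrt d$. For the rounded $t$ and for $u=u(p)$, the definition of $W_0$ gives
$$\operatorname{dist}\Big(\frac{y-tu}{\theta\ell}+\omega',\ (\mathcal S_t)^d\Big)\le\mu\sqrt d.$$
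There are at most $1/(\theta\bar\eta)$ rounded times. Given $\omega$, there are at most $v_d(1.1/\ell)^d\le100^d$ possible vectors $u$. Applying Lemma 2 to the randomness of $\omega'$ yields
$$\mathbb P(E(y))\le(\theta\bar\eta)^{-1}(400e\theta)^d.\tag{2}$$

Now suppose that (1) holds with $t\le1/\theta$. Then $|y_k|\le2/\theta$. If $|y_k|\le\bar\eta/\theta$, then $E(0)$ occurs. Otherwise $E(y_k)$ occurs, and $k$ is one of the at most $1+\log_2(2/\bar\eta)$ integers with $\bar\eta/\theta<|y_k|\le2/\theta$. So at most $2+\log_2(2/\bar\eta)\le1/\bar\eta$ events of the form (2) need to be counted. Adding the bound for large times proves c). □

## 3.2 Construction of instances satisfying Assumptions 1 and 2

Let $\mathcal B\triangleq\mathcal B(0,14)\subset\mathbb R^d$, and let $\Pi$ be the projection onto $\mathcal B$. Fix $\eta\in\,]0,\frac1{50}]$ and $\Lambda\ge1$.

**Definition 1.** A *funnel* with apex $a\in\mathcal B(0,1)$ is a $3$-Lipschitz function $f:\mathbb R^d\to\mathbb R_+$ such that $f(a)=0$ and, with $e(p)\triangleq(a-p)/|a-p|$,
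$$f(p+te(p))\le f(p)-\tfrac23t\qquad\text{for all }p\ne a\text{ and }t\in[0,|p-a|].$$
An *escape field* is a $\Lambda$-Lipschitz map $w:G\to\mathbb R^d$, on a nonempty set $G\subseteq\mathcal B\setminus\{a\}$, such that $|w-e|\le\frac1{10}$ on $G$. A point $x$ is *clear* if $x\in G$ and
$$|x-p-tw(p)|>\eta t\qquad\text{for all }p\in G\text{ and }t\ge|p-a|.$$

The following objects depend only on $d$, $\eta$ and $\Lambda$:
$$K\triangleq\frac5\eta,\qquad R\triangleq125K(40K\Lambda)^2,\qquad\kappa\triangleq\frac1{290R},$$
$$M(p)\triangleq R\,(p,|p|^2)\in\mathbb R^{d+1},\qquad V(z)\triangleq\sqrt{1+|z|^2}-1.$$

**Proposition 1.** For every funnel $f$ and every escape field $w$, there is a $1$-Lipschitz function $\varphi$ satisfying Assumption 2 with the following properties.

a) If $\Pi(x)$ is clear, then
$$\gamma(x)=\big(x,M(\Pi(x))\big),\qquad4K\,\Phi(x)=f(\Pi(x))+\kappa V\big(M(\Pi(x))\big)+2K(|x|-10)_+.\tag{3}$$

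b) If $\Pi(x)$ is clear, then $\gamma(x)$ is not $(1,\eta/120)$-stationary.

c) If $0$ is clear, then $\Phi(0)-\inf\varphi\le\eta/4$.

The answers (3) involve neither $G$ nor $w$. This is what keeps the descent segments hidden.

**Proof.** For $p\in G$, $x\in\mathbb R^d$ and $z\in\mathbb R^{d+1}$, define
$$\psi_p(x)\triangleq f(p)+\min_{0\le t\le8}\Big(K|x-p-tw(p)|-\frac t4\Big),$$
$$g(x,z)\triangleq\inf\Big\{\sum_i\lambda_i\psi_{p_i}(x)+\Big|z-\sum_i\lambda_iM(p_i)\Big|\Big\},$$
$$\varphi(x,z)\triangleq\frac1{4K}\Big(g(\Pi(x),z)+\kappa V(z)+2K(|x|-10)_+\Big).$$
The infimum runs over all *mixtures*, that is, finite families of points $p_i\in G$ with weights $\lambda_i\ge0$ of sum $1$.

**Verification of Assumption 2.** The function $g$ is at least $-2$, is $K$-Lipschitz in $x$ and is $1$-Lipschitz in $z$. It is convex in $z$, because a convex combination of two mixtures is a mixture. Hence $\varphi$ has Lipschitz constant at most $(3K+2)/(4K)\le1$, has bounded sublevel sets, and is strictly convex in $z$. Write $\gamma(x)=(x,\sigma(x))$.

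Let $M_*\triangleq\max_{\mathcal B}|M|$. The definition of $g$ gives $g(x,z)\ge g(x,0)+|z|-2M_*$, so $|\sigma|\le2M_*$. On the ball of this radius, $\kappa V/(4K)$ is strongly convex with some modulus $\beta>0$. Therefore
$$\tfrac\beta2|\sigma(x)-\sigma(x')|^2\le\varphi(x,\sigma(x'))-\Phi(x)\le2|x-x'|,$$
and $\gamma$ is uniformly continuous.

**Answers at clear points.** Let $q$ be clear. We claim that
$$\psi_p(q)\ge f(q)+\tfrac1{10}|q-p|\qquad\text{for all }p\in G.\tag{4}$$
Fix $t\in[0,8]$ and set $D\triangleq|q-p-tw(p)|$, so that $|q-p|\le D+1.1t$.

If $t\le|p-a|$, then
$$f(q)\le f(p+te(p))+3(D+t/10)\le f(p)-\tfrac{11}{30}t+3D.$$
Thus $f(p)+KD-t/4-f(q)\ge\frac7{60}t+(K-3)D\ge\frac1{10}(D+1.1t)$.

If $t>|p-a|$, then $D>\eta t$ and $f(q)\le f(p)+3(D+1.1t)$. The same difference is now at least $(K-3)D-3.55t$. This is at least $\frac1{10}(D+1.1t)$, since $(K-3.1)\eta\ge3.66$. This proves (4).

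The map $M$ is $29R$-Lipschitz on $\mathcal B$, so (4) gives $\psi_p(q)\ge f(q)+\kappa|M(q)-M(p)|$. Averaging over a mixture and using $\kappa\le1$, we obtain
$$g(q,z)\ge f(q)+\kappa|z-M(q)|.$$
Also $g(q,M(q))\le\psi_q(q)\le f(q)$. Since $V$ is $1$-Lipschitz, $M(q)$ minimizes $g(q,\cdot)+\kappa V$. This proves a). If $0$ is clear, then $4K\Phi(0)=f(0)\le3$, while $4K\varphi\ge-2$. This proves c).

**Absence of stationarity.** It suffices to find a vector of norm at most $1.1$ along which $4K\varphi$ has derivative at most $-\frac15$, at every point of differentiability $(x',z')$ at distance less than $2$ from $\gamma(x)$. Indeed, all elements of $\partial_1\varphi(\gamma(x))$ then have norm at least $1/(22K)=\eta/110$.

If $|x|>12$, use $(-x/|x|,0)$. The term $2K(|x'|-10)_+$ decreases at rate at least $1.8K$, and the term $g(\Pi(x'),z')$ increases at rate at most $K$.

Now let $|x|\le12$, so that $x$ is clear and $\Pi$ is the identity near $x'$. We use $(w(x),0)$. Take a mixture whose value is within $\iota\in\,]0,1]$ of $g(x',z')$, and set $\bar M\triangleq\sum_i\lambda_iM(p_i)$. We have $g(x',z')\le f(x)+2K+2$, and (4) gives $\psi_{p_i}(x')\ge f(x)-2K$. Hence $|z'-\bar M|\le4K+3$ and $|\bar M-M(x)|\le5K$. It follows that
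$$\sum_i\lambda_i|p_i-x|^2=\Big(\sum_i\lambda_i|p_i|^2-|x|^2\Big)-2\Big\langle x,\sum_i\lambda_ip_i-x\Big\rangle\le\frac{25\cdot5K}R=\frac1{(40K\Lambda)^2}.\tag{5}$$

Next we show that, for all $p\in G$ and $s\in[0,1]$,
$$\psi_p(x'+sw(x))\le\psi_p(x')-\frac s4+2K\Lambda s|p-x|.\tag{6}$$
If $|p-x|>1$, this holds because $\psi_p$ is $K$-Lipschitz. If $|p-x|\le1$, then $|x'-p|\le3$. The expression minimized in $\psi_p(x')$ is at most $3K$ at $t=0$, and at least $3.3K-2>3K$ on $[7,8]$. Its minimizer is thus below $7$. Replacing $t$ by $t+s$ gives $\psi_p(x'+sw(p))\le\psi_p(x')-s/4$. Then (6) follows from $|w(p)-w(x)|\le\Lambda|p-x|$.

Average (6) over the mixture, use (5) with the Cauchy–Schwarz inequality, and let $\iota\to0$. This gives
$$g(x'+sw(x),z')\le g(x',z')-s/5.$$
It remains to check the term $2K(|x'|-10)_+$. It vanishes near $x'$ if $|x'|<10$. If $|x'|\ge10$, then $|x-a|\ge7$ and $\langle x',w(x)\rangle\le-0.9|x-a|+3.3<0$. In both cases it does not increase along $w(x)$ for small $s$. This proves b). □

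## 3.3 Proof of Theorem 1

The rescaling $\varphi\mapsto\delta\varphi(\cdot/\delta)$ reduces the proof to $\delta=1$. Take $\varepsilon_0\le10^{-4}$, and set $\eta\triangleq120\varepsilon$ and $T\triangleq Q+2$. Then $\eta\le\frac1{50}$ and $\eta/4\le\Delta$. By adding calls, we may assume that the algorithm submits exactly $T$ indices, the first being $0$ and the last being its output. We extend it arbitrarily to answers that come from no instance.

**A funnel with a hidden apex.** Let $r_k\triangleq(24T)^{-k}$ and $a_0\triangleq0$. For $1\le k\le T$, draw $a_k$ uniformly in $[a_{k-1}-r_{k-1}/4,\ a_{k-1}+r_{k-1}/4]$. The intervals $I_k\triangleq[a_k-r_k,a_k+r_k]$ are nested.

Set $h_0(s)\triangleq|s|$. Let $h_k$ be the continuous function that equals $h_{k-1}$ outside $I_{k-1}$, equals $|s-a_k|$ on $I_k$, and is affine on each of the two remaining intervals. On each of these intervals, $h_k$ changes by $r_{k-1}-r_k\ge r_{k-1}/2$, and the length differs from this change by at most $r_{k-1}/4$. So $h_T$ decreases up to $a_T$ and then increases, with absolute slopes in $[\frac23,2]$. Consequently
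$$f(s,\xi)\triangleq h_T(s)+|\xi|,\qquad(s,\xi)\in\mathbb R\times\mathbb R^{d-1},$$
is a funnel with apex $a\triangleq(a_T,0)$. Write $r\triangleq r_T$.

**A simulated run.** In each case below we fix $\Lambda$ in advance, as a function of $(d,\varepsilon,T)$ only. Run the algorithm, answering its $k$-th call $x^k$ by formula (3) with $h_k$ in place of $h_T$. Write $p^k\triangleq\Pi(x^k)=(s^k,\xi^k)$.

The index $x^k$ depends only on the seed and on $a_1,\dots,a_{k-1}$. Hence $\mathbb P(s^k\in I_k)\le4r_k/r_{k-1}=1/(6T)$, and the event
$$\mathcal E\triangleq\{s^k\notin I_k\text{ for all }k\}$$
has probability at least $\frac56$. On $\mathcal E$, we have $h_k(s^k)=h_T(s^k)$ and $|p^k-a|\ge r$ for all $k$.

Suppose that $\mathcal E$ occurs and that all the points $p^k$ are clear for some escape field. Since $p^1=0$, Proposition 1 gives an instance satisfying Assumptions 1 and 2. By (3) and induction on $k$, the true run on this instance equals the simulated run. By Proposition 1.b), the algorithm fails. It remains to construct the escape field.

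**Deterministic algorithms.** Suppose that $T<(10^4\varepsilon)^{-(d-1)}$, so that $T(80\eta)^{d-1}<1$. Set $\Lambda\triangleq3T/(\eta r)$, fix $a_1,\dots,a_T$ such that $\mathcal E$ occurs, and let $G\triangleq\{p^1,\dots,p^T\}$. Join two points of $G$ when their distance is at most $\eta r/T$. The connected components have diameter at most $\eta r$.

In each component, choose a representative $\bar p$. The $2\eta$-neighbourhood of a line occupies at most the fraction
$$2\frac{v_{d-1}}{v_d}(40\eta)^{d-1}\le d(40\eta)^{d-1}\le(80\eta)^{d-1}$$
of the ball $\mathcal B(e(\bar p),\frac1{20})$. So this ball contains a vector $\bar w$ at distance more than $2\eta$ from all the lines $\mathbb R(q-\bar p)$, $q\in G\setminus\{\bar p\}$. Set $w\triangleq\bar w$ on the component.

Distinct components are more than $\eta r/T$ apart, so $w$ is $\Lambda$-Lipschitz. For $p$ in the component of $\bar p$, we have $|e(p)-e(\bar p)|\le2\eta\le\frac1{20}$. Thus $w$ is an escape field. For such $p$, all $q\in G$ and all $t\ge|p-a|\ge r$,
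$$|q-p-t\bar w|\ge|q-\bar p-t\bar w|-\eta r>2\eta t-\eta r\ge\eta t.$$
When $q=\bar p$, the strict inequality follows from $|\bar w|\ge0.95$. All points of $G$ are therefore clear, and the algorithm fails. This proves a).

**Randomized algorithms.** Apply Lemma 3 with $\theta\triangleq\ln\ln(1/\varepsilon)/\ln(1/\varepsilon)$. If $\varepsilon_0$ is small enough, then $\theta\le\frac1{10}$, $J\le2+\ln(1/\varepsilon)$, and
$$\bar\eta\ge\theta^3\varepsilon^{\ln2}/640\ge120\varepsilon=\eta.$$
Set $c\triangleq1/C$ and suppose that $T<\varepsilon^2(C\theta)^{-(d-1)}$. The probability in Lemma 3.c) is then less than $1/(6T)$. Choose $\nu\in\,]0,\frac12[$ such that the probability in Lemma 3.b) is at most $1/(6T)$, and set $\Lambda\triangleq3/(\nu r)$.

Draw $W$ independently of the seed and of $a_1,\dots,a_T$. Define
$$G\triangleq\{p\in\mathcal B:\ |p-a|\ge r\text{ and }W\text{ is constant on }\mathcal B(p-a,\nu r)\},\qquad w(p)\triangleq W(p-a).$$
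Two points of $G$ at distance at most $\nu r$ have the same image. So $w$ is $\Lambda$-Lipschitz, and it is an escape field whenever $G\ne\emptyset$.

The simulated run does not depend on $W$. Condition on the seed and on $a_1,\dots,a_T$, and assume that $\mathcal E$ occurs. By Lemma 3.b), each $p^k$ lies outside $G$ with probability at most $1/(6T)$. By Lemma 3.c), it violates the inequality defining clear points with probability less than $1/(6T)$. Hence, with total probability greater than $\frac12$, the event $\mathcal E$ occurs and all the $p^k$ are clear.

By Fubini's theorem, some fixed $(a_1,\dots,a_T,W)$ has this property with probability greater than $\frac12$ over the seed. The instance that Proposition 1 associates with it does not depend on the seed. It satisfies Assumptions 1 and 2, and the algorithm fails on it with probability greater than $\frac12$. This proves b). □

# 4 Comparison with settings of polynomial cost

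This section identifies which features of the problem cause the exponential cost. We fix $\Delta$ and $\delta$.

**Direct access to the objective.** For a $1$-Lipschitz function of $n$ variables, the randomized method of [12] finds a $(\delta,\varepsilon)$-stationary point with constant probability in $O(n\varepsilon^{-3})$ evaluations. Started from $\gamma(0)$, it solves every instance of Theorem 1 in $O(d\varepsilon^{-3})$ evaluations of $\varphi$. In the worst case, reducing $2d+1$ variables to $d$ thus makes the search exponentially more expensive, even if solving a subproblem costs no more than one evaluation.

**Hybrid algorithms.** The requirement to return a point $\gamma(\hat x)$ is not by itself the obstacle. Given a point $y$, the subroutine of [6] either certifies that $y$ is $(\delta,\varepsilon)$-stationary or finds $(x',z')$ with $\varphi(x',z')\le\varphi(y)-\varepsilon\delta/4$. With high probability it uses $O(\varepsilon^{-2})$ values and gradients of $\varphi$, up to a logarithmic factor. Applying it at $y=\gamma(x)$ and moving to $x'$ gives a successful index after $O(1/\varepsilon)$ calls. So the hybrid methods envisaged in [1, Section 5.2] can have an exponential advantage.

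**Lipschitz oracle functions.** Suppose that $\gamma$ has a known Lipschitz constant $\Gamma$. By Theorem 2.a), it suffices to find a $(\delta/(2\Gamma),\varepsilon)$-stationary point of $\Phi$, and [12] does so in $O(d\,\Gamma\varepsilon^{-3})$ calls. Theorem 1 shows that uniform continuity without a quantitative modulus gives no such guarantee.

**Smooth objectives.** Suppose that $\nabla\varphi$ is $H$-Lipschitz. Since $\nabla_z\varphi(\gamma(x))=0$, the inequality $|\nabla\varphi(\gamma(x))|>\varepsilon$ implies that some coordinate step of length $\varepsilon/(H\sqrt d)$ decreases $\Phi$ by more than $\varepsilon^2/(2Hd)$. The usual analysis of direct search [17] then gives $O(d+d^2H\varepsilon^{-2})$ calls, with no assumption on $\gamma$.

# 5 General discussion

Section 5.1 comments on the scope of the results, and Section 5.2 lists what remains open.

## 5.1 Comments on the lower bounds

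For Lipschitz objectives, the question of [1, Section 5.2] has a two-part answer. Clarke stationarity transfers wherever $\gamma$ is continuous. However, settling for approximate stationarity of the original problem does not remove the exponential worst-case dependence on $d$, even with strictly convex subproblems.

These are worst-case statements for a prescribed partition, and they do not conflict with the numerical gains reported in [1]. Our oracle functions vary extremely fast, which Section 4 shows to be necessary. We made no attempt to optimize the constants, and the value of $\varepsilon$ at which Theorem 1.b) becomes exponential is far below practical tolerances.

## 5.2 Perspectives for future work

We have not determined the optimal dependence on $\varepsilon$ for randomized algorithms. The base of the exponential lies between the orders $\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)$ and $1/\varepsilon$. Our method is unlikely to close this gap. In a fixed dimension, a version of Lemma 3.c) with a probability bounded by a positive power of the width $\bar\eta$ would contradict the Nikodym maximal conjecture [16]. It is natural to ask whether Nikodym maximal estimates can, conversely, give randomized algorithms that improve on the exponent $d-1$.

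A second question concerns the size of the subproblems. Proposition 1 uses $m=d+1$ in order to place the indices on a paraboloid. We do not know whether the exponential bound persists for bounded $m$ when $\gamma$ is continuous.
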